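# Algorithmic Stability, Sufficiency, and Sample Compression in Bounded Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm generalizes uniformly exactly when it is algorithmically stable, and the standard ways to make it stable all discard information. In this paper, we determine when a stable hypothesis can retain essentially everything that the training set says about the population. We consider arbitrary families of distributions with uniformly bounded log-densities, and hypotheses that are sufficient statistics up to a polynomially small error. In this setting, we prove that three conditions are equivalent: some such hypothesis is algorithmically stable; some such hypothesis is a sample compression scheme of sublinear size; and one can learn from $m$ examples at most $m$ features that express the log-density, outside a set of vanishing mass, with a squared error polynomially smaller than $1/m$. This is an analogue of the Pitman–Koopman–Darmois theorem in which stability replaces all assumptions on the dimension, length, or smoothness of the statistic. The result is also quantitative. Instability $\gamma$ implies that it is enough to store an $O(\gamma)+o(1)$ fraction of the examples and a sublinear number of bits.

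## 1 Introduction

A summary of a training set is asked to do two things. First, it should retain what the data say about the population. The strongest form of this demand is *sufficiency*: once the summary is known, the training set has nothing more to teach us. Second, it should not overfit. The strongest form of this demand is *uniform generalization*: the empirical and true risks agree in expectation for every bounded loss, even one chosen after the summary is seen.

The two demands pull in opposite directions. The training set itself is sufficient, but it usually overfits. A constant hypothesis generalizes, but it retains nothing.

Alabdulmohsin [1] proved that uniform generalization is equivalent to algorithmic stability, which says that the hypothesis is almost independent of a random training example. He then showed that stability can be obtained by post-processing, by dimensionality reduction, and by restricting the hypothesis space, and he observed that better generalization may cost accuracy. This raises two questions. When can stability be had without losing information? And when it can, are the known mechanisms the only ones needed?

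We answer both questions for models with uniformly bounded log-densities, with sufficiency required up to an error $O(m^{-c})$ for some $c>0$. No smoothness, convexity, or parametric structure is assumed, and stability may set in arbitrarily slowly. We show that if any such hypothesis is stable, then the following procedure works as well:

1. Use a small part of the sample to learn a set of features and a rare region of the observation space.
2. Store that part of the sample, the examples that fall in the rare region, and the rounded sums of the features over the other examples.

Hence, for these models, stability, compression, and dimensionality reduction can preserve sufficiency in exactly the same cases. The difficulty is that stability does not limit the size of a hypothesis. It constrains only the joint law of the hypothesis and one example at a time.

We first review earlier work and fix definitions. We then state the equivalence, outline its proof, and interpret it. Complete proofs are in the supplementary sections.

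## 2 Related Work

Uniform generalization [1] is equivalent to the robust, or post hoc, generalization of Cummings et al. [2, 3]. Ligett and Shenfeld [4] give a related characterization for adaptive queries. Sample compression [6] is known to imply these properties [2, 3, 4]. Stable algorithms, however, can behave very differently from compression schemes. Nissim et al. [5] construct $O(\log m)$ algorithms that each generalize uniformly, although together they overfit completely. David, Moran, and Yehudayoff [7] relate compression to learnability, but their schemes preserve a single loss rather than all the information in the sample.

Tracing and memorization lower bounds [8, 9, 10] show that accurate learners must reveal their examples on particular hard problems. Our result characterizes the hard cases within an entire class of models.

The Pitman–Koopman–Darmois theorem [11] says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension. Our measure of approximate sufficiency is a version of Le Cam's insufficiency [12], and resampling given an approximately sufficient statistic is used by Barber and Janson [13]. Hayashi and Tan [14] find the optimal length of approximately sufficient statistics in regular parametric families, under a different error criterion. To our knowledge, no earlier work derives the structure of a general model from the stability of a sufficient statistic.

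Our proof borrows several tools: the supersample [15], the pinning argument [16], Maurey's sparsification [17], the perceptron covering bound [18], ridge leverage scores [19], and iterative outlier removal [20].

## 3 Preliminaries

All spaces are standard Borel. A learning algorithm $\mathcal L$ is a stochastic map from a training set $S=(Z_1,\dots,Z_m)\in\mathcal Z^m$ to a hypothesis $H$, which may be any summary of $S$. We write $\|P-Q\|_{\mathcal T}\in[0,1]$ for total variation distance and $Pf$ for $\int f\,dP$. Shuffling the sample makes an algorithm permutation invariant without worsening any guarantee below.

**Definition 1** (Algorithmic Stability [1]). *Let $Z_{trn}$ be a uniformly chosen element of $S\sim Q^m$. The instability of $\mathcal L$ is*
$$\gamma_m=1-\mathbb S(\mathcal L)=\sup_Q\big\|\mathbb P(Z_{trn},H)-\mathbb P(Z_{trn})\,\mathbb P(H)\big\|_{\mathcal T},$$
*where $Q$ ranges over all distributions on $\mathcal Z$. The algorithm is algorithmically stable if $\gamma_m\to0$.*

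By [1, Theorem 1], $\gamma_m$ is the least number such that
$$\Big|\mathbb E\,\frac1m\sum_iL(Z_i)-\mathbb E\,QL\Big|\le\gamma_m\tag{1}$$
for every $Q$ and every random loss $L:\mathcal Z\to[0,1]$ that satisfies the Markov chain $S\to H\to L$.

**Definition 2** (Bounded Model). *A set $\mathcal P$ of distributions is a bounded model if there are a distribution $\mu$ and a constant $B$ such that $\phi_P=\log(dP/d\mu)$ satisfies $|\phi_P|\le B$ for every $P\in\mathcal P$.*

We write $\|\cdot\|$ for the norm of $L_2(\mu)$.

**Definition 3** (Near Sufficiency). *A decoder is a stochastic map from $H$ to a sample $\tilde S\in\mathcal Z^m$. The insufficiency of $\mathcal L$ for $\mathcal P$ is*
$$\eta_m=\inf_{\text{decoders}}\ \sup_{P\in\mathcal P}\big\|\mathbb P(S,H)-\mathbb P(\tilde S,H)\big\|_{\mathcal T},\qquad S\sim P^m.$$
*We call $\mathcal L$ nearly sufficient if $\eta_m=O(m^{-c})$ for some $c>0$.*

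In other words, the conditional law of $S$ given $H$ is almost the same for all $P\in\mathcal P$. Sufficiency is required only within the model, whereas stability is required under every distribution, as in [1].

## 4 Main Results

We first define the two mechanisms that will be compared with stability.

**Definition 4** (Sample Compression). *A compression scheme with $k$ examples and $b$ bits outputs a subsequence of $S$ of length at most $k$, one of $2^b$ messages, and a random seed independent of $S$. It is sublinear if $k+b=o(m)$.*

Let $E\subseteq\mathcal Z$, and let $V$ be a linear space of bounded functions. We say that $(E,V)$ *$(A,\alpha)$-fits* $P$ if some $g\in V$ satisfies
$$\sup|g|\le A\qquad\text{and}\qquad\|(\phi_P-g)\mathbf 1_{E^c}\|^2\le\alpha .$$
Thus, outside the exceptional set $E$, the distribution $P$ is close to the exponential family with features $V$.

**Definition 5** (Dimensionality Reduction). *A reduction of $\mathcal P$ with exceptional mass $\delta_m$ is a randomized rule that maps $m$ examples to one of countably many pairs $(E,V)$ with $\mu(E)\le\delta_m$ and $\dim V\le m$. We require constants $a>0$ and $A$ such that, for all large $m$ and all $P\in\mathcal P$, the pair computed from $S\sim P^m$ $(A,m^{-1-a})$-fits $P$ with probability at least $1-m^{-a}$.*

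A reduction does not have to find $g$. Indeed, a squared error of $m^{-1-a}$ is out of reach even when estimating a Bernoulli mean. It only has to find features that can express $\phi_P$ this accurately.

**Example 1.** *If $\mathcal Z$ is countable, let $V$ be spanned by the indicators of the $m$ heaviest atoms of $\mu$, and let $E$ contain the other atoms. This is a reduction of every bounded model, with $\delta_m\to0$. In general, both $E$ and $V$ may depend on the data.*

The following fact is standard [2, 3, 6].

**Lemma 1.** *A compression scheme with $1\le k\le m$ examples and $b$ bits has*
$$\gamma_m\le \frac km+\sqrt{\frac{k\log(em/k)+b}{2m}}.$$

Our main result is a converse.

**Theorem 1.** *For every bounded model $\mathcal P$, the following are equivalent.*

1. *Some algorithmically stable learning algorithm is nearly sufficient for $\mathcal P$.*
2. *Some sublinear compression scheme is nearly sufficient for $\mathcal P$.*
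3. *$\mathcal P$ has a reduction with exceptional mass $\delta_m\to0$.*

*Proof.* Lemma 1 gives $2\Rightarrow1$. Theorems 2 and 3 below give $1\Rightarrow3$ and $3\Rightarrow2$. $\square$

**Theorem 2.** *Let $\mathcal P$ be a bounded model and $0<c\le1$. Suppose that $\mathcal L$ has instability $\gamma_m$, and that $\eta_m\le m^{-c}$ for all large $m$. Then $\mathcal P$ has a reduction with exceptional mass*
$$\delta_m=C\sup_{n\ge m^a}\gamma_n+m^{-a}.$$
*The constants $C$ and $a>0$, and those of Definition 5, depend only on $B$ and $c$.*

*Proof outline.* Put a prior on $\mathcal P$ and draw a large pool of observations. Draw $S$ from the pool, compute $H$, and draw a twin sample $S'$ from the pool conditionally on $H$. By sufficiency, the twins have almost the same posterior. By stability under the empirical distribution of the pool, $S'$ does not help to locate the examples of $S$.

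Suppose that we already have features that are moderately accurate. The equality of posteriors then implies that the difference between the residual log-likelihoods of the twins has a short description. If the residuals were high-dimensional, this description would identify a small subset of the pool containing many examples of $S$, which a counting argument forbids. Hence, the residuals are low-dimensional outside a small set, and we obtain more accurate features. A bounded number of rounds reaches the required accuracy, and the minimax theorem removes the prior. Section C contains the proof. $\square$

**Theorem 3.** *Suppose that a bounded model has a reduction with exceptional mass $\delta_m$. Then, for some $a'>0$, it has a nearly sufficient compression scheme that uses at most $\kappa_mm$ examples and $m^{1-a'}$ bits for large $m$, where*
$$\kappa_m=e^B\sup_{n\ge\sqrt m}\delta_n+m^{-a'}.$$
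*The instability of this scheme is $O(\kappa_m)$.*

*Proof outline.* We use the procedure from the introduction. The accuracy of the features makes the whole sample indistinguishable from one drawn from a model for which the stored quantities are sufficient. Section B contains the proof. $\square$

## 5 Interpreting Stability and Sufficiency

### 5.1 Algorithmic Stability and Data Processing

Suppose that the conditions of Theorem 1 hold. Given any learning algorithm, we may run it on the decoded sample $\tilde S$ instead of $S$. By the data processing inequality [1, Lemma 1], the resulting algorithm generalizes uniformly. Under every $P\in\mathcal P$, its output law changes by only $O(m^{-c})$, and hence so does its expected true risk for any loss in $[0,1]$. The same holds for an adaptive sequence of algorithms that share $\tilde S$.

**Remark 1.** *Theorem 2 uses sufficiency only through the closeness of posteriors in Eq. (3) below. By Pinsker's inequality, it therefore also applies if $I(\theta;S\mid H)\le m^{-2c}$ for every finitely supported prior on $\theta\in\mathcal P$.*

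Stability is not preserved when algorithms are combined [5]. Nevertheless, we have the following.

**Corollary 1.** *Let two models be bounded with respect to the same $\mu$. If each has a stable, nearly sufficient algorithm, then so does their union.*

*Proof.* Run each reduction on half of the sample, output $(E_1\cup E_2,\,V_1+V_2)$, and apply Theorem 1. $\square$

### 5.2 Algorithmic Stability and Memorization

Theorems 2 and 3 do not require $\gamma_m\to0$. Combining them shows that instability controls how many examples need to be stored verbatim.

**Corollary 2.** *Let $\mathcal P$ be a bounded model. Suppose that some algorithm has $\eta_m\le m^{-c}$ for large $m$, and $\limsup\gamma_m=\gamma$. Then $\mathcal P$ has a nearly sufficient compression scheme with $(C\gamma+o(1))m$ examples and $m^{1-a}$ bits, where $C$ and $a>0$ depend only on $B$ and $c$. If $\gamma_m$ decays polynomially, the number of examples is $m^{1-\Omega(1)}$.*

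### 5.3 Algorithmic Stability and the Complexity of the Model

Because the features are learned, condition 3 extends well beyond exponential families.

**Example 2.** *Suppose that every Hellinger ball in a bounded model can be covered by $2^D$ balls of half its radius. Then the conditions of Theorem 1 hold with $E=\emptyset$.*

Indeed, such a model has an estimator, taking values in a finite net, with squared Hellinger risk $O(1/m)$ [21]. By Markov's inequality, $P$ lies in a known ball of squared radius $O(m^{a-1})$ with probability $1-m^{-a}$. In a bounded model, $\|\phi_P-\phi_Q\|$ is at most a constant times the Hellinger distance. Hence, $O(m^{aD})$ log-densities approximate all those in the ball with squared error $m^{-1-a}$. Their span serves as $V$ when $a<1/D$.

The next example shows that the order of the metric entropy does not decide the question. Both models in it have $L_2$ entropy of order $1/\epsilon$ [23].

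**Example 3.** *Consider densities $p$ on $[0,1]$ with $|\log p|\le1$. The nonincreasing ones have a stable, nearly sufficient algorithm. Those for which $\log p$ has total variation at most $2$ do not.*

Both claims are proved in Section D by checking condition 3.

## 6 Conclusions

For models with bounded log-densities, we showed that a hypothesis can generalize uniformly while being sufficient up to a polynomially small error exactly when a sublinear compression scheme can do so. This, in turn, happens exactly when the model admits a learned dimensionality reduction. The equivalence concerns the existence of algorithms, and we make no claim about running time.

We have not determined whether stability and compression remain equivalent when the insufficiency vanishes arbitrarily slowly. The same question is open when the decoder must match only the law of $S$, rather than its joint law with $H$.

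---

# Supplementary Material

## A Proof of Lemma 1

It is enough to bound the difference in Eq. (1) from above for losses determined by $H$. Condition on the seed. Fix the set $I$ of retained positions and the message. The loss is then determined by $(Z_i)_{i\in I}$, so $\frac1m\sum_{i\notin I}(L(Z_i)-QL)$ is sub-Gaussian with variance proxy $1/(4m)$.

The expected maximum of $M$ such variables is at most $\sqrt{\log M/(2m)}$, and here $M\le(em/k)^k2^b$. The retained examples contribute at most $k/m$. $\square$

## B Proof of Theorem 3

Let $a\le1$ and $A$ be as in Definition 5. Put
$$n=\lceil m^{1/(1+a/2)}\rceil,\qquad k=\lceil e^B\delta_nm+m^{2/3}\rceil .$$

**The scheme.** Keep the first $n$ examples, which we call the pilot. Together with the seed, they determine $(E,V)$. Keep the later examples that lie in $E$, unless there are more than $k$ of them. In that case, keep none of them and raise a flag.

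The functional $g\mapsto\sum_{i>n,\,Z_i\notin E}g(Z_i)$ has norm at most $m$ on $(V,\|\cdot\|_\infty)$. Transmit it to within $1/m$, using a net of at most $(1+2m^2)^n$ points. In total, we use at most $n+k$ examples and $b=O(n\log m)$ bits.

**Sufficiency.** Under $P\in\mathcal P$, the flag has probability at most $m^{-1/3}$ by Chebyshev's inequality. So it suffices to analyze the scheme without the cap $k$. The decoder copies the pilot and draws the other examples from $\mu^{m-n}$, conditioned on producing $H$.

Condition on a pilot and seed for which $(E,V)$ fits $P$. Put $r=(\phi_P-g)\mathbf 1_{E^c}$ and define $dP'\propto e^{-r}dP$. Since $r$ is bounded,
$$D(P\,\|\,P')=Pr+\log Pe^{-r}\le P(r+e^{-r}-1)=O(n^{-1-a}).$$
By Pinsker's inequality, replacing $P^{m-n}$ by $P'^{\,m-n}$ costs $O(n^{-a/4})$ in total variation.

The density of $P'^{\,m-n}$ with respect to $\mu^{m-n}$ is a function of $H$ times a factor in $[e^{-A/m},e^{A/m}]$. Under $P'$, the conditional law given $H$ is therefore within $O(1/m)$ of the decoder's law. Thus $\eta_m=O(n^{-a/4}+m^{-1/3})$.

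**Instability.** Fix any $Q$, and condition on the pilot and seed.

If $Q(E)>4k/m$, the flag is raised except with probability $m^{-1/3}$, and then only the message depends on the later examples. As in Section A, the gap is at most $n/m+\sqrt{b/(2m)}+2m^{-1/3}$.

If $Q(E)\le 4k/m$, condition also on the positions and values of the examples in $E$. The other examples are i.i.d. from $Q(\cdot\mid E^c)$ and affect $H$ only through the message. Since $|Q(L\mid E^c)-QL|\le Q(E)$, the gap is at most $n/m+2Q(E)+\sqrt{b/(2m)}$.

Both bounds are $O(\kappa_m)$ for a sufficiently small $a'$. $\square$

## C Proof of Theorem 2

Throughout, $m$ is large and $C$ denotes constants that depend only on $B$ and $c$. We work with a prior $\pi$ whose support $\Theta\subseteq\mathcal P$ is finite. All bounds are uniform in $\pi$.

The *ordinary law* is $\theta\sim\pi$, $S\sim P_\theta^m$, $H\sim\mathcal L(S)$. Its posteriors are denoted by $\pi_H$ and
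$$\pi_S(\theta)\propto\pi(\theta)\exp\sum_i\phi_\theta(Z_i).$$
We write $S(O)$ for the fraction of $S$ that lies in a set $O$.

### C.1 Twin Samples

Let $N\ge m^4$. Draw $\theta\sim\pi$ and a pool $X\sim P_\theta^N$, with empirical distribution $\nu$. Form $S$ by drawing $m$ indices of the pool uniformly with replacement, and let $H\sim\mathcal L(S)$. Draw a second index vector, conditionally independently, from the law of the first given $(X,H)$. It defines the twin $S'=(Z_1',\dots,Z_m')$. We use three facts.

**(T1)** Given $X$, each twin has law $\nu^m$, the chain $S\to H\to S'$ is Markov, and all three are independent of $\theta$. Applying Eq. (1) with $Q=\nu$ shows that every set $O$ determined by $(X,S')$ satisfies
$$|\mathbb E\,S(O)-\mathbb E\,\nu(O)|\le\gamma_m .$$

**(T2)** Each of $(\theta,S,H)$ and $(\theta,S',H)$ is within $m^{-2}$ of the ordinary law, because an index repeats with probability at most $m^2/N$.

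**(T3)** Given $\theta$ and the indices and values of $S'$, the rest of the pool is i.i.d. from $P_\theta$. Hence, for a $[0,1]$-valued function $f$ determined by $S'$, each of $\mathbb E\,\nu f$ and $\mathbb E\,\mu f$ is at most $C$ times the other plus $Cm^{-3}$. The same holds for $\nu\otimes\nu$ and $\mu\otimes\mu$.

Define
$$\xi(\theta)=\log\frac{\pi_S(\theta)}{\pi_{S'}(\theta)}=\sum_i\big(\phi_\theta(Z_i)-\phi_\theta(Z_i')\big)-c_0,\tag{2}$$
where $c_0=c_0(S,S')$ satisfies $|c_0|\le2Bm$.

**Lemma 2.** *For $0<\epsilon\le1$, both $\mathbb P\{|\xi(\theta)|>\epsilon\}$ and $\mathbb E\,\pi_{S'}\{|\xi|>\epsilon\}$ are at most $Cm^{-c}/\epsilon$.*

*Proof.* Under the ordinary law, take a decoder with error $\eta$. Then $(\theta,S,H)$ is within $\eta$ of $(\theta,\tilde S,H)$, and $\theta$ has law $\pi_H$ given $(\tilde S,H)$. Replacing the marginal of $(\tilde S,H)$ by that of $(S,H)$ costs another $\eta$. Taking the infimum over decoders gives
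$$\mathbb E\|\pi_S-\pi_H\|_{\mathcal T}\le2m^{-c}.\tag{3}$$
Probability vectors satisfy $p\{|\log(p/q)|>\epsilon\}\le4\|p-q\|_{\mathcal T}/\epsilon$. For the first claim, use (T2) to compare each twin's posterior with $\pi_H$ at accuracy $\epsilon/2$. For the second, (T2) and Eq. (3) give $\mathbb E\|\pi_S-\pi_{S'}\|_{\mathcal T}\le Cm^{-c}$. $\square$

### C.2 A First Estimate

**Lemma 3.** *Let $\tau=m^{-c/8}$. There is $n\le2m^4$ such that the posterior variance $v(z)$ of $\phi_\theta(z)$, given $n$ observations, satisfies $\mathbb E\,\mu\{v>\tau\}\le C(\gamma_m+\tau)$.*

*Proof.* We work in $L_2(\pi_X)$, where $\pi_X$ is the posterior given the pool. Put
$$\psi_z(\theta)=\phi_\theta(z),\qquad q_z=e^{-\psi_z},\qquad a_z=\pi_X(q_z)-q_z .$$
The vector $a_z$ is bounded and centered. Since $e^{-t}$ has slope at most $-e^{-B}$ on $[-B,B]$,
$$\langle a_z,\psi_z\rangle\ge e^{-B}\operatorname{Var}_{\pi_X}\psi_z.\tag{4}$$
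Reweighting $\pi_X$ by $q_{X_N}$ deletes the last observation. Hence, for every function $f$ of $\theta$,
$$\langle a_{X_N},f\rangle=\pi_X(q_{X_N})\big(\pi_Xf-\pi_{X_1,\dots,X_{N-1}}f\big).$$
For $f=\psi_{X_1}$ and for $f=q_{X_1}$, the last factor is the $N$th increment of a bounded martingale. So, for some $N\in(m^4,2m^4]$, both increments have second moment at most $Cm^{-4}$. Fix this $N$. By exchangeability, independent draws $Y,Y'$ from $\nu$ satisfy
$$\mathbb E|\langle a_Y,\psi_{Y'}\rangle|+\mathbb E|\langle a_Y,a_{Y'}\rangle|\le Cm^{-2}.\tag{5}$$

Let $\Delta=\sum_i(\psi_{Z_i}-\psi_{Z_i'})$. Given $(X,\theta)$, the number $\Delta(\theta)$ is a difference of two sums of bounded i.i.d. variables with the same mean. Thus $\mathbb E\Delta(\theta)^4\le Cm^2$.

Given $(X,S,S')$, the parameter $\theta$ has law $\pi_X$. Let $\tilde\theta$ be a second draw from $\pi_X$. By Lemma 2, $|\Delta(\theta)-\Delta(\tilde\theta)|\le2$ except with probability $Cm^{-c}$. Cauchy–Schwarz now gives $\mathbb E\operatorname{Var}_{\pi_X}\Delta\le Cm^{1-c/2}$.

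Let $\Gamma$ be the Gram matrix of $a_{Z_1},\dots,a_{Z_m}$. Its operator norm is at most $C$ plus the sum of its absolute off-diagonal entries, so $\mathbb E\|\Gamma\|_{op}\le C$ by Eq. (5). Therefore,
$$\mathbb E\,\frac1m\sum_i|\langle a_{Z_i},\Delta\rangle|\le\mathbb E\sqrt{\|\Gamma\|_{op}\operatorname{Var}_{\pi_X}(\Delta)/m}\le C\tau^2 .$$

For a uniformly random $i$, write
$$\langle a_{Z_i},\psi_{Z_i}\rangle=\langle a_{Z_i},\Delta\rangle-\sum_{j\ne i}\langle a_{Z_i},\psi_{Z_j}\rangle+\sum_j\langle a_{Z_i},\psi_{Z_j'}\rangle .$$
Let $t=e^{-3B}\tau/3$. By Markov's inequality, each of the first two terms exceeds $t$ in absolute value with probability at most $C\tau$. The set $\{z:|\sum_j\langle a_z,\psi_{Z_j'}\rangle|>t\}$ is determined by $(X,S')$, and its expected $\nu$-mass is at most $C\tau$ by Eq. (5). By (T1), it contains $Z_i$ with probability at most $\gamma_m+C\tau$.

Deleting one observation increases a posterior variance by a factor of at most $e^{2B}$. By Eq. (4), the leave-one-out variance at a random pool point thus exceeds $\tau$ with probability at most $\gamma_m+C\tau$. This probability equals $\mathbb E\,P_\theta\{v>\tau\}$ for $n=N-1$. Finally, $\mu\le e^BP_\theta$. $\square$

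### C.3 Objects with Short Descriptions

In this subsection and the next, $\Lambda$ is a large integer, $m=\Lambda^j$ with $132/c\le j\le C$, and $N=m^4$. Fix a number $\delta\ge\Lambda^{-1/8}$.

Call a random object *cheap* if it is a function of $X$ and a random binary string $\sigma$ with $\mathbb E|\sigma|\le C\delta m\log m$. The string may depend on all the other random variables. A function of boundedly many cheap objects is cheap. So is a list of pool points of expected length at most $C\delta m$.

**Lemma 4.** *The following hold for $S$, and likewise for $S'$.*

*(a) If $T$ is a cheap set with $\mathbb E\,\nu(T)\le C\Lambda^{-1/2}$, then $\mathbb E\,S(T)\le C\delta$.*

*(b) Let $K:\mathcal Z^2\to[0,\infty)$ be cheap, with $\mathbb E\,(\nu\otimes\nu)(\min\{K,1\})\le C/(m\Lambda)$. Then there is $J\subseteq[m]$, determined by $(X,S,K)$, such that $\mathbb E|J|\le C\delta m$ and*
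$$\sum_{l\notin J,\ l\ne i}K(Z_i,Z_l)<1\quad\text{for all }i\notin J,\qquad\nu\Big\{z:\sum_{l\notin J}K(z,Z_l)\ge1\Big\}\le\Lambda^{-1/2}.$$

*Proof.* Let $q=\Lambda^{-1/4}$. Suppose that each fixed string $s$ defines $m$ events, the $i$th of which is determined by $(X,Z_1,\dots,Z_i)$ and has probability at most $q$ given $(X,Z_1,\dots,Z_{i-1})$. Let $n_s$ count the events that occur. Then $\mathbb E\,q^{-n_s/2}\le e^{m\sqrt q}$. Sum these bounds with weights $e^{-2|s|}$, whose total is less than $2$. Jensen's inequality shows that, for a cheap string $\sigma$,
$$\mathbb E\,n_\sigma\le\frac{2\,(m\sqrt q+2\,\mathbb E|\sigma|+1)}{\log(1/q)}\le C\delta m.\tag{6}$$

For (a), the event $\nu(T)>q$ has probability at most $Cq$. Replace $T$ by $\emptyset$ on that event and apply Eq. (6).

For (b), let $\bar K=\min\{K,1\}$. Call $z'$ *light* if $\int\bar K(z,z')\,d\nu(z)\le q^2/(2m)$. By Markov's inequality and (a), the expected number of examples that are not light is at most $C\delta m$. Put their indices in $J$.

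Also put $i$ in $J$ if the sum of $\bar K(Z_i,Z_l)$ over the light examples with $l<i$ is at least $1/2$. This event has conditional probability at most $q^2$, so Eq. (6) applies. Do the same in the reverse order. The first conclusion follows, because a sum of $\bar K$ that is below $1$ involves no truncation. The second follows from lightness and Markov's inequality. $\square$

Both conclusions of (b) survive if $J$ is enlarged. To *sparsify $S$ outside $J$*, set $\omega_i=1$ for $i\in J$. For $i\notin J$, independently set $\omega_i=\Lambda$ with probability $1/\Lambda$, and $\omega_i=0$ otherwise. If $\mathbb E|J|\le C\delta m$, the weighted sample is cheap. For real numbers $x_i$, put $s^2=\sum_{i\notin J}x_i^2$. Then
$$\mathbb E_\omega\Big(\sum_i(\omega_i-1)x_i\Big)^2\le\Lambda s^2,\qquad\mathbb E_\omega\Big(\sum_i(\omega_i-1)x_i\Big)^4\le4\Lambda^3s^4.\tag{7}$$

### C.4 Refining the Features

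**Lemma 5.** *Suppose that $\dim V\le m/\Lambda$ and that $(E,V)$ $(A,\Lambda^{-6}/m)$-fits every $\theta\in\Theta$, where $A\le C$. Put*
$$m^+=\Lambda^6m,\qquad\delta=\gamma_m+\mu(E)+\Lambda^{-1/8}.$$
*There is a rule that maps $S$ to one of finitely many pairs $(E^+,V^+)$, with $\dim V^+\le m^+/\Lambda$, such that under the ordinary law:*

- *$\mathbb E\,\mu(E^+)\le C\delta$;*
- *the pair $(A+1,\Lambda^{-6}/m^+)$-fits $\theta$, except with probability $C\Lambda^{-1/2}$.*

*Proof.* We may assume that $\mu(E)\le e^{-B}/2$, since otherwise $E^+=\mathcal Z$ works. Let $g_\theta$ witness the fit, and put $r_\theta=(\phi_\theta-g_\theta)\mathbf 1_{E^c}$. Let $\epsilon=\Lambda^{-44}$, so that $m^{-c}\le\epsilon^3$.

**Step 1: a cheap substitute for the posterior.** Consider
$$\sum_i(\phi_\theta-r_\theta)(Z_i)=\sum_{Z_i\in E}\phi_\theta(Z_i)+\sum_{Z_i\notin E}g_\theta(Z_i).$$
As a vector indexed by $\theta$, the last sum lies in a fixed space of dimension at most $m/\Lambda$, and its sup norm is at most $Am$. Round it to an $\epsilon/2$-net of size $M$, where $\log M\le Cm\Lambda^{-1}\log m$. Then add the first sum and round to the grid $\epsilon\mathbb Z^\Theta$.

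The result $W(S)$ is accurate to within $\epsilon$ and takes finitely many values. Both $W(S)$ and $W(S')$ are cheap, because each is described by a net index and the examples in $E$. Define
$$\rho_S(\theta)\propto\pi(\theta)\exp\big(W_\theta(S)+mP_\theta r_\theta\big).$$
Then $\rho_S=\pi_Se^{-y}/\pi_S(e^{-y})$, where $y_\theta$ is within $\epsilon$ of $\sum_i(r_\theta(Z_i)-P_\theta r_\theta)$.

Under the ordinary law, $\mathbb E\,e^{\pm4y_\theta}\le C$, because $r_\theta$ is bounded and $mP_\theta r_\theta^2\le C$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_\theta\frac{\rho_S^2}{\pi_S}\le\mathbb E\big[\pi_S(e^{-2y})\,\pi_S(e^{2y})\big]\le C,\qquad\mathbb E\sum_\theta\frac{\pi_S^2}{\rho_S}=\mathbb E\big[\pi_S(e^{y})\,\pi_S(e^{-y})\big]\le C.\tag{8}$$

Now pass to the twins and set $\rho=\rho_{S'}$. In the space $L_2(\rho)$, define
$$\psi(z)=(r_\theta(z))_{\theta\in\Theta},\qquad\Delta=\sum_i\big(\psi(Z_i)-\psi(Z_i')\big).$$
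By Eq. (8) and (T2), $\mathbb E\,\rho\{\rho>\pi_{S'}/\epsilon\}\le C\epsilon$. Together with Lemma 2, this gives
$$\mathbb E\,\rho\{|\xi|>\epsilon\}\le C\epsilon+Cm^{-c}/\epsilon^2\le C\epsilon .$$
Round $c_0$ in Eq. (2) to a multiple $\tilde c_0$ of $\epsilon$. The vector $u=\tilde c_0-W(S)+W(S')$ is cheap, and $|\Delta-u|\le|\xi|+3\epsilon$. Thus
$$\mathbb E\,\rho\{|\Delta-u|>4\epsilon\}\le C\epsilon.\tag{9}$$

**Step 2: a cheap approximation of $\Delta$ in norm.** Let
$$K(z,z')=\frac m\Lambda\sum_\theta\rho(\theta)\,r_\theta(z)^2r_\theta(z')^2,\qquad d(z)=\sum_\theta\rho(\theta)\,r_\theta(z)^4 .$$
We have $(\mu\otimes\mu)K\le1/(m\Lambda)$ and $\mu\{d>\Lambda/m\}\le C/\Lambda$. By (T3), Lemma 4 applies to this kernel and this set. Let $J$ be the set from Lemma 4(b), together with the indices for which $d(Z_i)>\Lambda/m$. Then $\mathbb E|J|\le C\delta m$ and
$$\sum_\theta\rho(\theta)\Big(\sum_{i\notin J}r_\theta(Z_i)^2\Big)^2\le2\Lambda .$$
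Sparsify $S$ outside $J$, and treat $S'$ in the same way. By Eq. (7), the weighted version $u_0$ of $\Delta$ is cheap and satisfies $\mathbb E\,\rho((\Delta-u_0)^4)\le C\Lambda^4$.

Let $R=\Lambda^{11}$. Define $u_1$ coordinatewise: it equals $u$ where $|u-u_0|\le2R$, and $u_0$ elsewhere. Always $|\Delta-u_1|\le|\Delta-u_0|+2R$. Moreover, $u_1=u$ wherever $|\Delta-u|\le4\epsilon$ and $|\Delta-u_0|\le R$. Hence,
$$(\Delta-u_1)^2\le16\epsilon^2+9R^2\,\mathbf 1\{|\Delta-u|>4\epsilon\}+9(\Delta-u_0)^4/R^2 .$$
By Eq. (9), the cheap vector $u_1$ satisfies
$$\mathbb E\|\Delta-u_1\|_\rho^2\le C\Lambda^{-18}.\tag{10}$$

**Step 3: few points have high leverage.** Let $\lambda=\Lambda^{-16}/m$. For a set $F$ determined by $\rho$, define
$$\Sigma_F=m\int_{F^c}\psi\otimes\psi\,d\mu,\qquad h_F(z)=\langle\psi(z),(\Sigma_F+\lambda)^{-1}\psi(z)\rangle,\qquad G_F=\{h_F>\Lambda^3\}.$$
We claim that
$$\mathbb E\,\mu(F)\le C\delta\quad\Longrightarrow\quad\mathbb E\,\mu(G_F)\le C'\delta.\tag{11}$$

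*Few examples lie in $F$.* We have $\mathbb E\,S(F)\le C\delta$ by (T1) and (T3). To get the same bound for $S'$, pass to the ordinary law by (T2). Condition on $\theta$ and on the positions and values of the examples in $E$. Then $F$ is one of $M$ fixed sets $F^{(t)}$, and the remaining examples are i.i.d. with density at most $2e^B$.

If $n_t$ counts the remaining examples in $F^{(t)}$, then $\mathbb E\exp(n_t-4e^Bm\,\mu(F^{(t)}))\le1$. Summing over $t$ and using Jensen's inequality gives
$$\mathbb E\,S'(F)\le e^B\mu(E)+4e^B\,\mathbb E\,\mu(F)+\frac{\log M}{m}+Cm^{-2}\le C\delta .$$

*A test for membership.* Put $a_z=(\Sigma_F+\lambda)^{-1}\psi(z)/h_F(z)$ for $z\in G_F$, and $a_z=0$ elsewhere. Let $k(z,z')=\langle a_z,\psi(z')\rangle$. Since $\langle a_z,(\Sigma_F+\lambda)a_z\rangle\le\Lambda^{-3}$,
$$k(z,z)=\mathbf 1_{G_F}(z),\qquad m\int_{F^c}k(z,z')^2\,d\mu(z')\le\Lambda^{-3},\qquad\|a_z\|_\rho^2\le m\Lambda^{13}.$$
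We construct two cheap approximations of $D(z)=\langle a_z,\Delta\rangle$. The first retains the contribution $k(Z_i,Z_i)$ of an example to its own value, and the second usually misses it.

*The first approximation.* Start from $v=u_1$. While some pool point $z$ has $|\langle a_z,\Delta-v\rangle|>1/4$, add $\pm a_z/(4m\Lambda^{13})$ to $v$, with the sign of that inner product. Each update decreases $\|\Delta-v\|_\rho^2$ by at least $1/(16m\Lambda^{13})$. By Eq. (10), the expected number of updates is at most $Cm\Lambda^{-5}$. Each is described by a pool point and a sign. For the final $v$, the function $D_1(z)=\langle a_z,v\rangle$ is therefore cheap, and $|D-D_1|\le1/4$ on the entire pool.

*The second approximation.* Apply Lemma 4(b) to both twins with
$$K(z,z')=\Lambda^2k(z,z')^2\,\mathbf 1_{F^c}(z'),$$
which is allowed by (T3). Add the indices of the examples in $F$ to obtain sets $J$ and $J'$. Sparsify outside them with fresh weights, and put
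$$D_2(z)=\sum_l\omega_l\,k(z,Z_l)-\sum_l\omega_l'\,k(z,Z_l').$$
Let $O=\{z:\sum_{l\notin J}K(z,Z_l)\ge1\}$, and define $O'$ from $S'$ in the same way. Each set has $\nu$-mass at most $\Lambda^{-1/2}$. For $z\notin O\cup O'$, Eq. (7) gives $\mathbb E_\omega(D(z)-D_2(z))^2\le2/\Lambda$.

*Comparing them.* It follows that the cheap set $T=\{|D_1-D_2|\ge1/2\}$ has $\mathbb E\,\nu(T)\le C\Lambda^{-1/2}$. By Lemma 4(a), $\mathbb E\,S(T)\le C\delta$.

On the other hand, suppose that $i\notin J$ and $Z_i\in G_F\setminus O'$. Then $D(Z_i)-D_2(Z_i)$ equals $1-\omega_i$ plus a term whose second moment over the weights is at most $2/\Lambda$. With probability at least $1-33/\Lambda$, this difference is at least $3/4$, and then $Z_i\in T$. Consequently,
$$\mathbb E\,S(G_F)\le\mathbb E\,S(T)+\mathbb E\,S(O')+\frac{\mathbb E|J|}m+\frac{33}\Lambda .$$
The set $O'$ is determined by $(X,S')$, so (T1) gives $\mathbb E\,S(O')\le\gamma_m+\Lambda^{-1/2}$. Thus $\mathbb E\,S(G_F)\le C\delta$. Since $G_F$ is determined by $S'$, (T1) and (T3) prove Eq. (11).

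**Step 4: the new features.** Let $F_0=\emptyset$ and $F_{s+1}=F_s\cup G_{F_s}$ for $0\le s\le16$. Write $\Sigma_s=\Sigma_{F_s}$ and $F=F_{17}$. By Eq. (11), $\mathbb E\,\mu(F)\le C\delta$. By construction,
$$\operatorname{tr}\big[(\Sigma_s+\lambda)^{-1}\Sigma_{s+1}\big]=m\int_{F_{s+1}^c}h_{F_s}\,d\mu\le m\Lambda^3 .$$
Hence, as quadratic forms, $\Sigma_{s+1}\le(\Sigma_s+\lambda)/\Lambda$ on a subspace of codimension at most $m\Lambda^4$. Since $\operatorname{tr}\Sigma_0\le1$, we also have $\Sigma_0\le1/m$ on a subspace of codimension at most $m$. On the intersection of these subspaces for $s\le15$, we get $\Sigma_{16}\le2\lambda$.

So at most $17m\Lambda^4$ eigenvalues of $\Sigma_{16}$ exceed $2\lambda$. Let $\Pi$ be the projection onto their eigenvectors. Then $I-\Pi\preceq3\lambda(\Sigma_{16}+\lambda)^{-1}$, and therefore
$$\|(I-\Pi)\psi(z)\|_\rho^2\le3\lambda\Lambda^3=3\Lambda^{-13}/m\qquad(z\notin F).$$
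The functions $z\mapsto(\Pi\psi(z))_\theta\,\mathbf 1_{F^c}(z)$ span a space $V_1$ of dimension at most $17m\Lambda^4$. Let $(f_l)$ be an orthonormal basis of $V_1$ in $L_2(\mu)$, and let $s_\theta$ be the projection of $r_\theta\mathbf 1_{F^c}$ onto its span. Then
$$\sum_\theta\rho(\theta)\,\|r_\theta\mathbf 1_{F^c}-s_\theta\|^2\le3\Lambda^{-13}/m.\tag{12}$$

The set $F^*=\{\sum_lf_l^2>m\Lambda^6\}$ has $\mu$-mass at most $17\Lambda^{-2}$. Outside it, $s_\theta^2\le m\Lambda^6\|r_\theta\|^2\le1$. Define
$$E^+=E\cup F\cup F^*,\qquad V^+=\{f\,\mathbf 1_{(E^+)^c}:f\in V+V_1\}.$$
Then $\dim V^+\le m\Lambda^5$. By Eq. (12), the functions $(g_\theta+s_\theta)\mathbf 1_{(E^+)^c}$ give the required fit for all $\theta$ outside a set of $\rho$-mass $3/\Lambda$.

The pair $(E^+,V^+)$ is a function of $\rho$ alone, and our rule applies this function to $\rho_S$. By (T2), $\mathbb E\,\mu(E^+)\le C\delta$ under the ordinary law. By Cauchy–Schwarz and the second bound in Eq. (8), the fit fails with probability at most $C\Lambda^{-1/2}$. $\square$

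### C.5 Completing the Proof

**Iteration.** Let $j_0=\lceil132/c\rceil$ and $j_1=\lceil8(j_0+7)/c\rceil$. Let $j_*$ be the first of $j_0,j_0+6,j_0+12,\dots$ that exceeds $4j_1$.

Apply Lemma 3 with $m=\Lambda^{j_1}$, so that $\tau\le\Lambda^{-j_0-7}$. Take $E=\{v>\tau\}$, and let $V$ be spanned by the posterior mean of $\phi_\theta$. By Markov's inequality, this pair $(B,\Lambda^{-j_0-6})$-fits $\theta$ except with probability $1/\Lambda$. We may assume that it takes finitely many values: group the pairs by the subset of $\Theta$ that they fit, and use a representative of almost minimal mass from each group.

Now apply Lemma 5 with fresh samples of sizes $\Lambda^{j_0},\Lambda^{j_0+6},\dots,\Lambda^{j_*-6}$. At each stage, the prior is the law of $\theta$ given the current pair and given that this pair fits $\theta$. The number of stages is bounded, and the bound on $\mathbb E\,\mu(E^+)$ is linear in $\mu(E)$. Put
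$$k=\Lambda^{j_*-1},\qquad\alpha=\Lambda^{-j_*-6},\qquad\delta^*=\sup_{n\ge\Lambda}\gamma_n+\Lambda^{-1/8}.$$
For every finitely supported prior, we obtain a rule that uses at most $Ck$ examples. It has $\dim V\le k$ and $\mathbb E\,\mu(E)\le C\delta^*$, and its output $(A,\alpha)$-fits $\theta$ except with probability $C\Lambda^{-1/2}$. Here $A=B+j_*$.

**Removing the prior.** We use the minimax theorem of Wald and Le Cam [22] in the following form. Suppose that the sampling distributions are dominated, the action space is a compact metric space, and the loss is bounded and lower semicontinuous in the action. Then some randomized rule has worst-case risk equal to the supremum of the Bayes risks over finitely supported priors.

Our actions are the tuples $(w,f_1,\dots,f_k)$ in $L_2(\mu)$ with $0\le w\le1$ and $\|f_l\|\le1$. They form a compact metrizable space in the weak topology. Call an action *good for $P$* if some $G=\sum_l\beta_lf_l$ satisfies
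$$|\beta|_2\le A,\qquad\|G\|_\infty\le A,\qquad\|w\phi_P-G\|^2\le\alpha .$$
The good actions form a closed set. Indeed, along a convergent sequence of actions we may assume that $\beta$ converges, and both remaining constraints are weakly closed. Hence, the loss
$$\mu(1-w)+\Lambda^{1/4}\,\mathbf 1\{\text{the action is not good for }P\}$$
is lower semicontinuous.

A pair $(E,V)$ gives an action by taking $w=\mathbf 1_{E^c}$ and an orthonormal basis of $V\mathbf 1_{E^c}$, padded with zeros. So every Bayes risk is at most $C\delta^*$, and $\delta^*\le2$. We obtain a single rule which, under every $P\in\mathcal P$, has $\mathbb E\,\mu(1-w)\le C\delta^*$ and is good except with probability $C\Lambda^{-1/4}$.

**Returning to pairs.** Fix an increasing sequence of finite partitions that generates the $\sigma$-field. Replace $w$ and the $f_l$ by their conditional expectations on a sufficiently fine partition, and round their values to rationals. This leaves countably many actions. Since conditional expectation is linear and does not increase sup norms, we can arrange that every good action still has $|G|\le A+1$ and $\|w\phi_P-G\|^2\le4\alpha$, while $\mu(1-w)$ grows by at most $\alpha$. Put
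$$E=\{w<1/2\},\qquad V=\operatorname{span}\{f_l\,\mathbf 1_{E^c}/w\}.$$
Then $\mu(E)\le2\mu(1-w)$. If the action was good, the pair $(2A+2,16\alpha)$-fits $P$.

Finally, run this rule $\lceil\log_2\Lambda\rceil$ times on independent samples, and keep the pair with the smallest $\mu(E)$. By Markov's inequality, that mass is at most $C\delta^*$ except with probability $1/\Lambda$. If it is larger, output $(\emptyset,\{0\})$. The total probability of failure is at most $C\Lambda^{-1/4}\log\Lambda$, and at most $\Lambda^{j_*}$ examples are used.

Given $m$ examples, take $\Lambda=\lfloor m^{1/j_*}\rfloor$. This yields the reduction in Theorem 2 for a sufficiently small $a>0$. $\square$

## D Proof of Example 3

Here $\mu$ is Lebesgue measure.

**Nonincreasing densities.** Divide $[0,1]$ into $K=\lceil m^{1/4}\rceil$ equal intervals, and let $t=m^{-1/8}$. By Chebyshev's inequality, all histogram heights $\hat p_j$ are within $t$ of their means $\bar p_j$, except with probability $O(m^{-1/4})$. Assume that this event holds.

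Let $E$ consist of the two end intervals and those with $\hat p_{j-1}-\hat p_{j+1}>3t$. Each of the latter has $\bar p_{j-1}-\bar p_{j+1}>t$, so there are $O(1/t)$ of them, and $\mu(E)=O(m^{-1/8})$. If this bound fails, the rule outputs $E=\emptyset$ instead. On each remaining interval, $p$ varies by at most $5t$.

Divide every interval into $\lfloor m/K\rfloor$ equal pieces, and let $V$ consist of the step functions on these pieces. The oscillations of $\log p$ on the pieces sum to at most $2$, and each is $O(t)$ outside $E$. The squared approximation error outside $E$ is therefore $O(t/m)=O(m^{-9/8})$. Thus condition 3 holds.

**Bounded variation.** Divide $[0,1]$ into $4m$ equal intervals $I_j$, and let $P_j$ have density proportional to $\exp(\mathbf 1_{I_j})$. These distributions belong to the model. Fix a pair with $\mu(E)\le1/16$ and $\dim V\le m$.

At least $7m/2$ intervals have $\mu(I_j\setminus E)\ge1/(8m)$. The functions $\mathbf 1_{I_j\setminus E}$ are orthogonal, so at most $2(m+1)$ of them keep half of their squared norm when projected onto $(V+\mathbb R)\mathbf 1_{E^c}$. For $m\ge4$, at least a quarter of the $P_j$ therefore have squared approximation error at least $1/(16m)$.

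Now run any reduction with $\delta_m\le1/16$ on a sample from $\mu^m$. For large $m$, some $P_j$ is missed with probability at least $1/4$. Since
$$\frac{dP_j^m}{d\mu^m}\ge\Big(1+\frac{e-1}{4m}\Big)^{-m}\ge\frac12,$$
it is missed with probability at least $1/8$ under $P_j^m$. Thus condition 3 fails, and Theorem 1 completes the proof. $\square$
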